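# What an Encoder Must Forget to Keep Independent Sources Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent sources usually become dependent once a mixture of them is observed, yet the encoder of a β-VAE always reports a factorized distribution. Such a report can then be correct only if the encoder discards information. We ask how much, allowing arbitrary nonlinear and stochastic encoders. For Gaussian sources with linear mixing and Gaussian noise, we find the exact trade-off between lost information and remaining dependence. For sources of finite variance and Fisher information with smooth bi-Lipschitz mixing, we find it in the limit of small Gaussian noise. With two sources, making the dependence vanish in this limit costs $\mathbb E\,\mathrm{artanh}|\cos\theta|$ nats, where $\theta$ is the angle between the columns of the mixing Jacobian. Finally, we mix many such sources, identically distributed and obeying a log-Sobolev inequality, by a Gaussian random matrix at fixed signal-to-noise ratio. Positive information per source is then compatible with vanishing dependence per source if and only if the limiting ratio of sources to sensors is below one.

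## I. Introduction

Many kinds of data are well described as noisy mixtures of a few independent causes. An observer who infers the causes finds that they compete, since evidence for one explains away another. The Variational Autoencoder (VAE) [2] and β-VAE [3] ignore this competition and describe each data point by a product distribution. Sikka, Zhong, Yin and Pehlevan [1] pointed out that this conditional independence conflicts with the statistical independence of the causes, and studied the resulting inference error as a function of β.

We work with the generative model

$$x=f(s)+\sigma\eta,\qquad p(s)=\prod_{i=1}^k p_i(s_i),\qquad \eta\sim\mathcal N(0,I_N),\tag{1}$$

where $\eta$ is independent of the sources $s$. The tractable model of [1] has standard Gaussian sources, $f(s)=As$ and $\sigma=1$.

When $p(s|x)$ is correlated, every product approximation misstates some of its uncertainty [4], [5]. There is nevertheless a way to reconcile the two kinds of independence. The encoder can reduce $x$ to a code $y$ whose own posterior $p(s|y)$ factorizes, and report that posterior. A constant code always qualifies. Our question is: **how informative can such a code be?**

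The closest earlier work that we know concerns multiple testing. Li and Fithian [8] showed that the knockoff filter [7] adds Gaussian noise to a least-squares estimate until its coordinates are independent, and that this can bury the signal. Their bounds concern the power of tests built on that construction. Ours concern information, and they cover every code, approximate independence and nonlinear mixing.

We obtain three results.

1. In the model of [1], linear codes attain the whole trade-off between information and conditional dependence. The most informative factorizing code solves a determinant maximization problem.
2. For sources of finite variance and Fisher information, and $C^1$ bi-Lipschitz $f$, we compute the trade-off as $\sigma\to0$. Vanishing dependence has a finite price. Exactly zero dependence can cost all of the information, even when $f$ is nearly the identity.
3. For large Gaussian mixing matrices and i.i.d. sources that also satisfy a log-Sobolev inequality, we prove a sharp threshold at one source per sensor.

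Section II defines the quantities involved, and Section III gives two general inequalities. Section IV contains the three results. Section V compares β-VAE with the optimum on the example of [1], and Section VI discusses related work and limitations. The longer proofs are in the appendices.

## II. Factorized Inference and Calibration

We assume throughout that the sources are *regular*: each density $p_i$ is absolutely continuous, with finite variance and finite Fisher information $\int (p_i')^2/p_i$. We write $V$ and $J$ for the diagonal matrices of variances and Fisher informations. The map $f$ is $C^1$ and Lipschitz, with Jacobian $\nabla f$, and

$$G(s)=\nabla f(s)^\top\nabla f(s).$$

Then $h(s)$ and $I(s;x)$ are finite, and so are all conditional entropies of sources below. Information is measured in nats.

A *code* is any random variable $y$, with values in a standard Borel space, such that $s\to x\to y$ is a Markov chain. Examples are the output of an encoder network and a sample from its bottleneck. We score a code by its Information Loss and its conditional Total Correlation,

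$$\mathrm{IL}(y)=I(s;x)-I(s;y)=h(s|y)-h(s|x),$$

$$\mathrm{TC}(s|y)=\sum_i h(s_i|y)-h(s|y).$$

The second quantity is zero exactly when the sources are independent given $y$.

A factorized inference model $q(\cdot|y)=\prod_iq_i(\cdot|y)$ has Calibration Error

$$\mathrm{CE}=\mathbb E\,D_{KL}\big(p(s|y)\,\|\,q(s|y)\big)=\mathrm{TC}(s|y)+\sum_i\mathbb E\,D_{KL}\big(p(s_i|y)\,\|\,q_i(s_i|y)\big).\tag{2}$$

Thus TC is the smallest calibration error that the code allows. We call $q$ *calibrated* if $\mathrm{CE}=0$.

A sample $z$ from a calibrated factorized model has conditionally independent coordinates. Its marginal law is $p(s)$, so its coordinates are statistically independent as well. The KL term of the β-VAE objective, with prior $p(s)$, then equals $I(s;y)$. Maximizing this information follows the forecasting principle of sharpness subject to calibration [6].

As in the True Inference Error (TIE) of [1], the sources keep their ground-truth coordinates. Table I collects the notation.

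| Term | Expression |
|---|---|
| Information Loss, IL | $I(s;x)-I(s;y)$ |
| Total Correlation, TC | $\sum_i h(s_i\mid y)-h(s\mid y)$ |
| Calibration Error, CE | $\mathbb E\,D_{KL}(p(s\mid y)\,\Vert\,q(s\mid y))$ |
| True Inference Error, TIE | $\mathbb E\,D_{KL}(q(s\mid y)\,\Vert\,p(s\mid x))$ |
| TC of a Gaussian, $\mathrm{tc}(C)$ | $\frac12\sum_i\ln C_{ii}-\frac12\ln\det C$ |
| Gaussian objective, $\varphi_\gamma(C)$ | $\frac12\ln\det(2\pi eC)+\gamma\,\mathrm{tc}(C)$ |
| Its minimum, $H_\gamma(P)$ | $\min_{C\succeq P^{-1}}\varphi_\gamma(C)$ |

*Table I. Notation. The symbol $\succeq$ denotes the positive semidefinite order.*

## III. How Forgetting Limits Conditional Dependence

The first proposition bounds the performance of every code by that of a Gaussian posterior. For $\gamma=0$ it is Efroimovich's inequality [9].

**Proposition 1.** *Let $P=J+\sigma^{-2}\,\mathbb E\,G(s)$. For every code $y$ and every $\gamma\ge0$,*

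$$h(s|y)+\gamma\,\mathrm{TC}(s|y)\ \ge\ \min_{P^{-1}\preceq C\preceq V}\varphi_\gamma(C)\ \ge\ H_\gamma(P).\tag{3}$$

*Proof.* See Appendix A. ∎

This bound sees only the average of $G(s)$, in which correlations of opposite sign can cancel. It is also loose for non-Gaussian sources. We will address both defects by first revealing the approximate position of $s$. The next proposition, a form of dependence balance [10], shows that doing so does not increase the total correlation.

**Proposition 2.** *Let $w=s+\sqrt t\,g$, where $t>0$ and $g\sim\mathcal N(0,I_k)$ is independent of $(s,x,y)$. Then $\mathrm{TC}(s|y,w)\le\mathrm{TC}(s|y)$.*

*Proof.* We have $\mathrm{TC}(s|y)-\mathrm{TC}(s|y,w)=\sum_iI(s_i;w|y)-I(s;w|y)$. By subadditivity of entropy,

$$I(s;w|y)=h(w|y)-\tfrac k2\ln(2\pi et)\le\sum_iI(s_i;w_i|y)\le\sum_iI(s_i;w|y).\qquad∎$$

## IV. Analytical Results

### A. Linear codes are optimal in the linear Gaussian model

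Let $x=As+\eta$ and $G=A^\top A$, with pseudoinverse $G^+$. For $0\preceq K\preceq G$, define the *linear code*

$$y_K=K^{1/2}G^+A^\top x+\big(I-K^{1/2}G^+K^{1/2}\big)^{1/2}\xi,\tag{4}$$

where $\xi\sim\mathcal N(0,I_k)$ is fresh noise. For diagonal $K$ this is the whitening of [8].

The condition $K\preceq G$ gives $K^{1/2}G^+K^{1/2}\preceq I$ and $K^{1/2}G^+G=K^{1/2}$. Hence $y_K$ equals $K^{1/2}s$ plus independent standard Gaussian noise. If $s\sim\mathcal N(0,I_k)$, its posterior is Gaussian with covariance $C=(I+K)^{-1}$. These covariances fill the interval

$$\mathcal C=\{C:\ \Sigma\preceq C\preceq I\},\qquad \Sigma=(I+G)^{-1}.$$

**Theorem 3.** *Let $s\sim\mathcal N(0,I_k)$ and $x=As+\eta$, with $A$ arbitrary.*

*(a) For every code there is a linear code with no larger IL and no larger TC.*

*(b) The most informative factorizing code has*

$$\max_{\mathrm{TC}(s|y)=0}I(s;y)=\max\Big\{\tfrac12\sum_i\ln(1+d_i):\ 0\preceq\mathrm{diag}(d)\preceq A^\top A\Big\}.\tag{5}$$

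*(c) The least TIE of a calibrated factorized inference model is the minimum, over diagonal $C\in\mathcal C$, of*

$$\mathrm{Tr}(\Sigma^{-1}C)-k-\tfrac12\ln\det(\Sigma^{-1}C).\tag{6}$$

*Proof.* (a) Let $U$ be the set of pairs $(u,v)$ with $u\ge\varphi_0(C)$ and $v\ge\mathrm{tc}(C)$ for some $C\in\mathcal C$. It is closed because $\mathcal C$ is compact.

The matrix geometric mean $C=C'\#C''$ is monotone in both arguments, and satisfies $(\det C)^2=\det C'\det C''$ and $C_{ii}^2\le C'_{ii}C''_{ii}$ [11, Ch. 4]. So $U$ is midpoint convex, and therefore convex.

Suppose that $(h(s|y),\mathrm{TC}(s|y))\notin U$. Then a linear functional with nonnegative coefficients is smaller at this point than its minimum over $U$. If the first coefficient is positive, this contradicts Proposition 1, since here $P^{-1}=\Sigma$ and $V=I$. If it is zero, we get $\mathrm{TC}(s|y)<\mathrm{tc}(I)=0$, which is impossible.

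(b) This follows from (a), because $\mathrm{tc}(C)=0$ exactly when $C$ is diagonal.

(c) Put $m=\mathbb E[s|x]$ and $C=\mathbb E\,\mathrm{Cov}(s|y)$. Calibration makes $C$ diagonal. The law of total covariance gives $C\in\mathcal C$ and $\mathbb E\,\mathrm{Cov}(m|y)=C-\Sigma$.

Given $y$, a sample $z\sim q(\cdot|y)$ is independent of $m$ and has the same mean. Hence $\mathbb E(z-m)(z-m)^\top=2C-\Sigma$. Since $p(s|x)=\mathcal N(m,\Sigma)$,

$$\mathrm{TIE}=-h(s|y)+\tfrac12\ln\det(2\pi\Sigma)+\tfrac12\mathrm{Tr}\,\Sigma^{-1}(2C-\Sigma).$$

Finally $h(s|y)\le\varphi_0(C)$, with equality for the linear code with posterior covariance $C$. ∎

If $N\ge k+\operatorname{rank}A$, we can take for $\xi$ the projections of $x$ on $k$ orthonormal vectors in $\ker A^\top$. The optimal inference models in (b) and (c) then have a mean linear in $x$ and a constant diagonal covariance. They fit the encoder architecture of [1], and they forget by reading directions of pure noise.

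### B. At small noise, the price is set by the mixing Jacobian

For a positive definite matrix $G$ and $0\le\gamma<\infty$, define

$$\Delta_\gamma(G)=\min_{C\succeq G^{-1}}\Big[\tfrac12\ln\det(GC)+\gamma\,\mathrm{tc}(C)\Big],\qquad \Delta_\infty(G)=\min_{\substack{C\succeq G^{-1}\\ C\text{ diagonal}}}\tfrac12\ln\det(GC).$$

**Theorem 4.** *Let the sources be regular. Let $f$ be $C^1$, with $a|u-u'|\le|f(u)-f(u')|\le b|u-u'|$ for all $u,u'$ and some $a,b>0$.*

*(a) For each $0\le\gamma<\infty$,*

$$\lim_{\sigma\to0}\ \inf_y\ \big[\mathrm{IL}(y)+\gamma\,\mathrm{TC}(s|y)\big]=\mathbb E\,\Delta_\gamma(G(s)).$$

*(b) Every family of codes with $\mathrm{TC}(s|y_\sigma)\to0$ as $\sigma\to0$ satisfies*

$$\liminf_{\sigma\to0}\mathrm{IL}(y_\sigma)\ge\mathbb E\,\Delta_\infty(G(s)).$$

*(c) There are codes $y_\sigma\in\mathbb R^k$ and diagonal Gaussian inference models with $\mathrm{CE}\to0$ and $\mathrm{IL}(y_\sigma)\to\mathbb E\,\Delta_\infty(G(s))$.*

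*Proof.* See Appendix B. ∎

The price in (b) is zero exactly when the columns of $\nabla f(s)$ are almost surely orthogonal.

For $k=2$, let $\theta$ be the angle between the columns. We may rescale them to unit length without changing $\Delta_\infty$. With $C^{-1}=\mathrm{diag}(d_1,d_2)$, the constraint reads $d_i\le1$ and $(1-d_1)(1-d_2)\ge\cos^2\theta$. Because $(1-d_1)(1-d_2)\le(1-\sqrt{d_1d_2})^2$, the optimum is $d_1=d_2=1-|\cos\theta|$. Therefore

$$\Delta_\infty=\frac12\ln\frac{1+|\cos\theta|}{1-|\cos\theta|}=\mathrm{artanh}|\cos\theta|.\tag{7}$$

The usual mean-field gap, which appears in the small-noise analysis of the VAE objective [12], is $-\ln\sin\theta$. That gap is quadratic in a small departure from orthogonality, whereas (7) is linear. At $\theta=80^\circ$ the two are $0.015$ and $0.175$ nats.

For linear $f$, the codes in (c) can be chosen with $\mathrm{TC}=0$ exactly. In general they cannot.

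**Proposition 5.** *Let $N=k\ge2$, and let the source densities be positive. Suppose $f(s)=AT(s)$ with $A$ invertible, where $T(s)=s$ outside a bounded set and $T(s)=(1-\epsilon)s$ near the origin, for some $0<\epsilon<1$. Then, for every $\sigma>0$, any code with $\mathrm{TC}(s|y)=0$ is independent of $s$.*

*Proof.* Averaging $p(s|x)$ over $x$ given $y$ yields $p(s|y)=p(s)\Lambda_y(f(s))$, where

$$\Lambda_y(u)=\int\frac{\mathcal N(x;u,\sigma^2I)}{p(x)}\,\mathbb P(dx|y).$$

Fix a value of $y$ with a product posterior. Up to a Gaussian factor, $\Lambda_y$ is the Laplace transform of a positive measure, so the set where it is finite is convex. This set contains almost every point outside a bounded set. Hence $\Lambda_y$ is finite, positive and real analytic everywhere.

Put $L(s)=\ln\Lambda_y(As)$ and $\ell=L\circ T$. Both the prior and the posterior are products, so

$$\ell(s)=\sum_i\ell(u_1,\dots,u_{i-1},s_i,u_{i+1},\dots,u_k)-(k-1)\ell(u)$$

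for almost all $(s,u)$. By continuity this holds for all $(s,u)$.

Choose all coordinates of $u$ large. Since $k\ge2$, the map $T$ is then the identity at every argument on the right, and so $\ell$ is analytic. It agrees with $L$ outside a bounded set, and hence everywhere. Thus $L((1-\epsilon)s)=L(s)$ near the origin. Iterating shows that $L$ is constant near the origin, and so constant everywhere. Therefore $p(s|y)=p(s)$. ∎

For an example, take $A=I$ and $T(s)=s-\epsilon\chi(s)s$, where $\chi$ is a smooth bump equal to one near the origin. As $\epsilon\to0$, the price of vanishing dependence in Theorem 4 tends to zero. For each $\epsilon\in(0,1)$, exact independence still costs all of $I(s;x)$.

### C. Random mixtures have a threshold at one source per sensor

We now fix the noise and let the dimension grow. We say that $p_1$ has *log-Sobolev constant* $c$ if $D_{KL}(\nu\|p_1)\le\frac c2\,\mathbb E_\nu\big[\big((\ln\frac{\nu}{p_1})'\big)^2\big]$ for all densities $\nu$. A finite constant exists for any bounded variable plus independent Gaussian noise of arbitrarily small positive variance [13]. This includes smoothed binary and smoothed sparse sources.

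**Theorem 6.** *Let the sources be i.i.d. with a fixed regular density of Fisher information $J_1$. Let $x=As+\eta$, where the known matrix $A$ has i.i.d. $\mathcal N(0,\rho/N)$ entries, $\rho>0$ is fixed, and $k,N\to\infty$ with $k/N\to\alpha\in(0,\infty)$. Put*

$$\lambda=\rho\,\big(\max\{1-\sqrt\alpha,\,0\}\big)^2.$$

*For almost every sequence of matrices the following hold, with codes allowed to depend on $A$.*

*(a) There are codes with $\mathrm{TC}=0$ and $I(s;y)/k\to I(s_1;\sqrt\lambda\,s_1+g_1)$, where $g_1$ is an independent standard Gaussian.*

*(b) Every sequence of codes with $\mathrm{TC}=o(k)$ satisfies*

$$\limsup\frac{I(s;y)}k\le h(s_1)+\frac12\ln\frac{J_1+\lambda}{2\pi e}.$$

*(c) If $p_1$ has log-Sobolev constant $c$, every such sequence also satisfies $\limsup I(s;y)/k\le c\lambda/2$.*

*Proof.* See Appendix C. ∎

For standard Gaussian sources, (a) and (b) coincide and give $\frac12\ln(1+\lambda)$.

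For every regular source with a finite log-Sobolev constant, (a) and (c) locate the threshold. If $\alpha<1$, exactly factorizing codes keep a positive amount of information per source. If $\alpha\ge1$, every code with $o(k)$ dependence keeps only $o(k)$ information, however large the fixed signal-to-noise ratio $\rho$ is. This already happens for square mixing matrices, which are almost surely invertible.

## V. Numerical Example

We evaluate our formulas on the example of [1], which has $N=128$, $k=2$ and $A_{ij}=(1+\delta_{ij})/2$. No simulation is needed. The matrix $\Sigma$ has eigenvalues $4/265$ and $4/5$, with eigenvectors $(1,1)$ and $(1,-1)$.

Replacing $C$ by its geometric mean with its coordinate-swapped copy preserves $\det C$ and does not increase $\mathrm{tc}(C)$. So it suffices to consider matrices $C$ with these two eigenvectors. Their eigenvalue along $(1,-1)$ is at least $4/5$, and their total correlation depends only on the eigenvalue ratio $\tau$. By Theorem 3, the optimal curve over all codes is

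$$\mathrm{TC}=\ln\frac{1+\tau}{2\sqrt\tau},\qquad I(s;y)=\ln\frac54+\frac12\ln\tau,\qquad 1\le\tau\le53.\tag{8}$$

Up to a constant, the linear β-VAE objective divided by β is the evidence lower bound of a linear VAE with decoder variance β. Its global optimum is probabilistic PCA, with the exact model posterior as encoder [14].

Consider the principal component of $x$ that corresponds to an eigenvalue $v$ of $\Sigma$. It has squared correlation $(1-\beta v)_+$ with its bottleneck sample, and $1-v$ with the matching combination of sources. The bottleneck sample $z$ therefore has

$$\mathrm{Cov}(s|z)=I-(I-\Sigma)(I-\beta\Sigma)_+,\tag{9}$$

where the positive part acts on eigenvalues. Table II compares (8) and (9).

| Code | TC | Information | Best information at this TC |
|---|---|---|---|
| The data $x$ | 1.311 | 2.208 | 2.208 |
| $z$ at $\beta=1$ | 1.071 | 1.774 | 1.957 |
| $z$ at $\beta=4$ | 0.677 | 1.298 | 1.521 |
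| $z$ at $\beta=32$ | 0.062 | 0.356 | 0.579 |
| $z$ at $\beta\ge66.25$ | 0 | 0 | 0.223 |

*Table II. Conditional dependence and information about the sources, in nats.*

Only about a tenth of the information in the data is compatible with conditional independence. The linear β-VAE does not find this tenth. For every $\beta\ge5/4$ it lies exactly $\ln(5/4)$ below the curve (8), and its TC reaches zero only when the code has collapsed.

Calibration also conflicts with the criterion of [1]. The best diagonal Gaussian inference model has a TIE of $1.31$. By (6), the best calibrated factorized model has $C=\frac45I$ and a TIE of $52-\frac12\ln53\approx50.0$.

## VI. Discussion and Conclusion

The conflict noted in [1] can be resolved by discarding information. We determined the amount exactly for the linear Gaussian model, and in the small-noise limit for regular sources with bi-Lipschitz mixing. For large Gaussian mixtures of regular log-Sobolev sources with at least one source per sensor, all but $o(k)$ nats must go.

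We have not found the exact price for non-Gaussian sources at fixed noise, and the bounds of Theorem 6 need not match for such sources when $\alpha<1$. Discrete sources are outside our assumptions. Our encoders know the generative model, so we make no claim about learning them.

Several of our tools have close ancestors. The proof of Proposition 1 combines the estimation-theoretic method of Verdú and Guo [15] with comparison to an optimal Gaussian, as in entropic Brascamp–Lieb inequalities [16] and the extremal inequality of Liu and Viswanath [17]. The expansion of $h(s|x)$ in Appendix B is of Clarke–Barron type [18]. The role of the Marchenko–Pastur edge in linear whitening was noted in [8].

Other work studies neighboring questions. The Gaussian information bottleneck [19] penalizes the rate of a code, where we penalize the dependence it induces. Wyner's common information and Eldan's measure decompositions [21] reduce dependence by *adding* information. The common information of two Gaussians with correlation $\cos\theta$ has the same form as (7) [20]. Vu, Wan and Wei [22] analyze the collapse of information in the linear β-VAE at large β.

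## Appendix A. Proof of Proposition 1

The Cramér–Rao inequality gives $V\succeq J^{-1}\succeq P^{-1}$. So the interval $\mathcal C=\{C: P^{-1}\preceq C\preceq V\}$ is nonempty, convex and compact. Let $C$ minimize $\varphi_\gamma$ on it, and put

$$\Gamma=2\nabla\varphi_\gamma(C)=(1-\gamma)C^{-1}+\gamma\,\mathrm{diag}(1/C_{ii}).$$

First-order optimality says that

$$\mathrm{Tr}(\Gamma C')\ge\mathrm{Tr}(\Gamma C)=k\qquad\text{for all }C'\in\mathcal C.\tag{10}$$

For $r>0$, let $s^r=s+r^{-1/2}C^{1/2}g$, where $g$ is standard Gaussian and independent of $(s,x,y)$. Put $M_r=\mathbb E\,\mathrm{Cov}(s|y,s^r)$. We claim that

$$(P+rC^{-1})^{-1}\preceq M_r\preceq(V^{-1}+rC^{-1})^{-1}.\tag{11}$$

The upper bound is the error of the best affine estimate of $s$ from $s^r$ alone.

The lower bound is the van Trees inequality [24]. The score in $s$ of the joint density of $(s,x,s^r)$ is

$$\psi=\nabla\ln p(s)+\sigma^{-1}\nabla f(s)^\top\eta+\sqrt r\,C^{-1/2}g.$$

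Its three terms are uncorrelated, so $\mathbb E\,\psi\psi^\top=P+rC^{-1}$. Integration by parts gives $\mathbb E[(s-\mathbb E[s|x,s^r])\psi^\top]=-I$. The matrix Cauchy–Schwarz inequality then yields $\mathbb E\,\mathrm{Cov}(s|x,s^r)\succeq(P+rC^{-1})^{-1}$. Replacing $x$ by the code $y$ can only increase this error, which proves (11).

Since $V^{-1}\preceq C^{-1}\preceq P$, (11) implies $(1+r)M_r\in\mathcal C$. By (10),

$$\mathrm{Tr}(\Gamma M_r)\ge\frac{k}{1+r}.\tag{12}$$

For a square-integrable vector $X$, the I-MMSE identity [23] states that

$$I(X;\sqrt R\,X+g)=\frac12\int_0^R\mathbb E\,\big|X-\mathbb E[X|\sqrt r\,X+g]\big|^2\,dr.$$

Apply it, conditionally on $y$, to $C^{-1/2}s$ and to each $s_i/\sqrt{C_{ii}}$. Estimating $s_i$ from $(y,s_i^r)$ is no easier than estimating it from $(y,s^r)$. Hence

$$I(s;s^R|y)=\frac12\int_0^R\mathrm{Tr}(C^{-1}M_r)\,dr,\qquad I(s_i;s_i^R|y)\ge\frac12\int_0^R\frac{(M_r)_{ii}}{C_{ii}}\,dr.$$

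Weight the equality by $1-\gamma$ and the inequalities by $\gamma$. With (12), this gives

$$(1-\gamma)I(s;s^R|y)+\gamma\sum_iI(s_i;s_i^R|y)\ge\frac k2\ln(1+R).$$

The left side equals $h(s^R|y)+\gamma\,\mathrm{TC}(s^R|y)-\varphi_\gamma(C)+\frac k2\ln R$. Therefore

$$h(s^R|y)+\gamma\,\mathrm{TC}(s^R|y)\ge\varphi_\gamma(C).$$

Entropy increases when independent noise is added, and it is upper semicontinuous under mean-square convergence. Applying these facts for each value of $y$, and then monotone convergence, gives $h(s^R|y)\to h(s|y)$ as $R\to\infty$. The same holds for each coordinate. This proves the first inequality in (3), and the second is immediate. ∎

## Appendix B. Proof of Theorem 4

### 1) Properties of $H_\gamma$

Let $H_\infty(G)$ be the minimum of $\varphi_0(C)$ over diagonal $C\succeq G^{-1}$. Then $\Delta_\gamma=H_\gamma-H_0$ for $0\le\gamma\le\infty$.

Each $H_\gamma$ is nonincreasing in the semidefinite order, and $H_\gamma(\kappa G)=H_\gamma(G)-\frac k2\ln\kappa$ for $\kappa>0$. These two facts imply that it is continuous.

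Our assumptions give $a^2I\preceq G(s)\preceq b^2I$. For such matrices $G$, the choice $C=a^{-2}I$ is feasible. Every minimizer therefore satisfies $C\succeq b^{-2}I$ and $\det C\le a^{-2k}$. So all minimizers lie in one compact set of positive definite matrices, and $\gamma\,\mathrm{tc}(C)$ is bounded along them. As $\gamma\to\infty$ their limit points are diagonal, which shows that $H_\gamma(G)\uparrow H_\infty(G)$.

### 2) Lower bound

Fix $\gamma<\infty$ and $t>0$, and take $w$ as in Proposition 2. Given $w$, the sources are still independent and regular, $x$ still follows (1), and $y$ is still a code. The Fisher matrix $J_w$ of the conditional prior satisfies $\mathbb E J_w=J+I/t$.

Put $G_w=\mathbb E[G(s)|w]$. Since $G_w\succeq a^2I$,

$$P_w:=J_w+\sigma^{-2}G_w\preceq\sigma^{-2}\big(1+\sigma^2a^{-2}\,\mathrm{Tr}J_w\big)G_w.$$

Use $h(s|y)\ge h(s|y,w)$ and Proposition 2, and then apply Proposition 1 for each value of $w$. This gives

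$$h(s|y)+\gamma\,\mathrm{TC}(s|y)\ge\mathbb E H_\gamma(P_w)\ge k\ln\sigma+\mathbb E H_\gamma(G_w)-\frac{k\sigma^2}{2a^2}\Big(\mathrm{Tr}J+\frac kt\Big).$$

Because $G$ is bounded and continuous, $\mathbb E\|G_w-G(s)\|\le2\,\mathbb E\|G(w)-G(s)\|\to0$ as $t\to0$. Letting $\sigma\to0$ and then $t\to0$, we obtain

$$\liminf_{\sigma\to0}\ \inf_y\big[h(s|y)+\gamma\,\mathrm{TC}(s|y)-k\ln\sigma\big]\ge\mathbb E H_\gamma(G(s)).\tag{13}$$

### 3) Entropy of the full posterior

Let $\hat s$ be a measurable minimizer of $u\mapsto|x-f(u)|$. Then $|f(\hat s)-f(s)|\le2\sigma|\eta|$, so $v_\sigma=(\hat s-s)/\sigma$ satisfies $|v_\sigma|\le2|\eta|/a$.

For fixed $(s,\eta)$, the vector $v_\sigma$ minimizes $v\mapsto|\eta-(f(s+\sigma v)-f(s))/\sigma|$. This function converges locally uniformly to $|\eta-\nabla f(s)v|$, which has a unique minimizer. Hence

$$v_\sigma\to G(s)^{-1}\nabla f(s)^\top\eta,$$

and the limit has law $\mathcal N(0,G(s)^{-1})$ given $s$.

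Entropy is at most cross-entropy. By dominated convergence,

$$h(s|x)\le-\mathbb E\ln\mathcal N\big(s;\hat s,\sigma^2G(\hat s)^{-1}\big)=k\ln\sigma+\mathbb E H_0(G(s))+o(1).$$

Inequality (13) with $\gamma=0$ gives the reverse bound, so

$$h(s|x)=k\ln\sigma+\mathbb E H_0(G(s))+o(1).\tag{14}$$

Subtracting (14) from (13) proves the lower bound in (a). If $\mathrm{TC}(s|y_\sigma)\to0$, it follows that $\liminf\mathrm{IL}(y_\sigma)\ge\mathbb E\Delta_\gamma(G(s))$ for every finite $\gamma$. Monotone convergence gives (b).

### 4) Construction of the codes

Fix $0\le\gamma\le\infty$ and $0<\epsilon<1$. Partition $\mathbb R^k$ into countably many cubes, on each of which $G^{-1}$ varies by at most $\epsilon$ in operator norm. On each cube, let $C(\cdot)$ equal $2\epsilon I$ plus a minimizer for $H_\gamma(G)$ at the center of the cube.

Then $C(\cdot)$ is bounded and almost everywhere continuous, and $C(u)\succeq G(u)^{-1}+\epsilon I$ for all $u$. Uniform continuity on compact sets gives

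$$\mathbb E\,\varphi_\gamma(C(s))\to\mathbb E H_\gamma(G(s))\qquad\text{as }\epsilon\to0.\tag{15}$$

When $\gamma=\infty$, the matrices $C(u)$ are diagonal and we read $\varphi_\infty$ as $\varphi_0$.

With fresh standard Gaussian noise $\xi$, define

$$y=\hat s+\sigma\big(C(\hat s)-G(\hat s)^{-1}\big)^{1/2}\xi.$$

The error $e_\sigma=(y-s)/\sigma$ is bounded by a constant times $|\eta|+|\xi|$. It converges almost surely to a vector with law $\mathcal N(0,C(s))$ given $s$. Also $C(y)\to C(s)$ almost surely. Dominated convergence yields

$$h(s|y)\le-\mathbb E\ln\mathcal N\big(s;y,\sigma^2C(y)\big)=k\ln\sigma+\mathbb E\,\varphi_0(C(s))+o(1).\tag{16}$$

In the same way,

$$h(s_i|y)\le\ln\sigma+\tfrac12\mathbb E\ln\big(2\pi e\,C_{ii}(s)\big)+o(1).\tag{17}$$

To bound TC from above, we need (16) to be asymptotically tight. Write

$$h(s|y)=h(s)-h(y)+k\ln\sigma+h(e_\sigma|s).$$

Since $y\to s$ in mean square, $\limsup h(y)\le h(s)$. Given $s$, the error $e_\sigma$ has the law of $e'_\sigma+\sqrt\epsilon\,\xi'$, where $\xi'$ is another independent standard Gaussian and

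$$e'_\sigma=v_\sigma+\big(C(\hat s)-G(\hat s)^{-1}-\epsilon I\big)^{1/2}\xi.$$

Therefore

$$h(e_\sigma|s)=\tfrac k2\ln(2\pi e\epsilon)+I\big(e'_\sigma;\,e'_\sigma+\sqrt\epsilon\,\xi'\,\big|\,s\big).$$

For almost every $s$, the law of $e'_\sigma$ converges to $\mathcal N(0,C(s)-\epsilon I)$. Mutual information is nonnegative and lower semicontinuous under weak convergence. Fatou's lemma gives $\liminf h(e_\sigma|s)\ge\mathbb E\,\varphi_0(C(s))$.

Thus the inequality in (16) is an equality up to $o(1)$. Combining this with (14) and (17),

$$\mathrm{IL}(y)\to\mathbb E\big[\varphi_0(C(s))-H_0(G(s))\big],\qquad\limsup_{\sigma\to0}\mathrm{TC}(s|y)\le\mathbb E\,\mathrm{tc}(C(s)).$$

For finite $\gamma$, (15) completes the proof of (a).

For $\gamma=\infty$, the model $q(\cdot|y)=\mathcal N(y,\sigma^2C(y))$ is diagonal. Its calibration error is the gap in (16), which tends to zero. Letting $\epsilon\to0$ sufficiently slowly as $\sigma\to0$ proves (c). ∎

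If $f$ is linear, $C$ can be taken constant. Then $y-s$ is $\mathcal N(0,\sigma^2C)$ and independent of $s$, so the codes in (c) have $\mathrm{TC}=0$.

## Appendix C. Proof of Theorem 6

### 1) Random matrix facts

Almost surely, the empirical spectrum of $G=A^\top A$ converges to a Marchenko–Pastur law. The smallest point of its support is $\lambda$, and its only possible atom is at zero. For $\alpha<1$, the smallest eigenvalue $\lambda_{\min}(G)$ also converges to $\lambda$ [25].

Part (a) follows from the code (4) with $K=\lambda_{\min}(G)I$ when $\alpha<1$, and from a constant code when $\alpha\ge1$.

Fix a rational $\lambda'>\lambda$. Let $\Pi$ be the projector onto the eigenvectors of $G$ with eigenvalue at most $\lambda'$, and let $m$ be its rank. Then $m/k\to\delta$ for some $\delta>0$.

Given the eigenvalues, $\Pi$ is a uniformly random projector of rank $m$. So each $\Pi_{ii}$ has the law of $\chi^2_m/(\chi^2_m+\chi^2_{k-m})$, with independent chi-square variables. Their exponential concentration, a union bound and the Borel–Cantelli lemma give

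$$\mu:=\min_i\frac{k\,\Pi_{ii}}{m}\to1\qquad\text{almost surely}.$$

The remaining steps are deterministic in $A$.

### 2) A bound on the Gaussian problem

Fix $\kappa>0$ and $\gamma>1$. Let $C\succeq(\kappa I+G)^{-1}$, so that $C\succeq\Pi/(\kappa+\lambda')$. Put $D=\mathrm{diag}(C_{ii})$, and let $\omega_1\ge\dots\ge\omega_k$ be the eigenvalues of $D^{-1/2}CD^{-1/2}$. Their mean is one, so the mean of the largest $m$ is $e^u$ for some $u\ge0$.

The matrix $D^{-1/2}\Pi D^{-1/2}$ has rank $m$. Monotonicity of eigenvalues and the arithmetic–geometric mean inequality give

$$e^u\ge\frac1{m(\kappa+\lambda')}\sum_i\frac{\Pi_{ii}}{C_{ii}}\ge\frac{\mu}{\kappa+\lambda'}\Big(\prod_iC_{ii}\Big)^{-1/k}.$$

The function $\omega-1-\ln\omega$ is nonnegative and convex, so

$$\mathrm{tc}(C)=\frac12\sum_j(\omega_j-1-\ln\omega_j)\ge\frac m2(e^u-1-u)\ge\frac{mu^2}4.$$

Substitute these bounds into $\varphi_\gamma(C)=\frac12\sum_i\ln(2\pi eC_{ii})+(\gamma-1)\mathrm{tc}(C)$, and minimize over $u$. We obtain

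$$\frac{H_\gamma(\kappa I+G)}k\ge\frac12\ln\frac{2\pi e\mu}{\kappa+\lambda'}-\frac{k}{4(\gamma-1)m}.\tag{18}$$

Now let $\mathrm{TC}(s|y)=o(k)$. Apply Proposition 1 and (18) with $\kappa=J_1$. Letting $k\to\infty$, then $\gamma\to\infty$, and then $\lambda'\downarrow\lambda$ gives

$$\liminf\frac{h(s|y)}k\ge\frac12\ln\frac{2\pi e}{J_1+\lambda}.$$

This proves (b).

### 3) Non-Gaussian sources

Take $w=s+\sqrt t\,g$ as in Proposition 2, so that $\mathrm{TC}(s|y,w)=o(k)$. The pair $(y,w)$ is a code for the enlarged data $(x,w/\sqrt t)$. These data follow (1) with unit noise and Gram matrix $G+I/t$. The same argument with $\kappa=J_1+1/t$ yields

$$\liminf\frac{h(s|y,w)}k\ge\frac12\ln\frac{2\pi e}{J_1+1/t+\lambda}.$$

We have $h(s_1|w_1)=h(s_1)-h(w_1)+\frac12\ln(2\pi et)$. For a regular density, de Bruijn's identity gives $h(w_1)-h(s_1)=J_1t/2+o(t)$ as $t\to0$. The Fisher information of the prior therefore cancels:

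$$\limsup_{k\to\infty}\frac{I(s;y|w)}k\le h(s_1)-h(w_1)+\frac12\ln\big(1+(J_1+\lambda)t\big)=\frac{\lambda t}2+o(t).\tag{19}$$

It remains to remove the conditioning on $w$. By tensorization, the product law $p$ has log-Sobolev constant $c$. For such a law and any $\nu$,

$$D_{KL}\big(\nu*\mathcal N(0,tI)\,\big\|\,p*\mathcal N(0,tI)\big)\le\frac{c}{c+t}\,D_{KL}(\nu\|p).$$

This is the forward-step contraction in the log-Sobolev analysis of [26]. Taking $\nu=p(\cdot|y)$ and averaging over $y$ gives $I(w;y)\le\frac c{c+t}I(s;y)$. Since $w\to s\to y$ is a Markov chain,

$$I(s;y|w)=I(s;y)-I(w;y)\ge\frac t{c+t}\,I(s;y).$$

Together with (19), this gives $\limsup I(s;y)/k\le(c+t)\big(\lambda/2+o(1)\big)$. Letting $t\to0$ proves (c). ∎
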